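\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\PN}{$\mathcal{P}_{N}$}
\newcommand{\PIN}{$\mathcal{P}_{\infty}$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\begin{document}

\title{Common Randomness Replaces Entanglement in Large Team against Team Games with a Lipschitz Mean-Field Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-horizon stochastic games between two large teams. The decision makers of each team may share any finite-dimensional entangled state, but the teams are not entangled with each other. Decision makers interact through finitely many bounded empirical averages, on which the transition densities and the costs depend in a Lipschitz manner. We prove that every entangled policy can be replaced by a symmetric classical policy with common randomness, with an error of order $N^{-1/2}$, where $N$ is the size of the smaller team. One replacement works against all opponents. The constant does not depend on the Hilbert spaces or on the state, observation and action spaces, and the information structure need not be absolutely continuous. As a result, approximate Nash equilibria of the entangled game correspond to those of a classical mean-field game with common randomness. The rate is sharp: in explicit examples entanglement beats every classical policy by order $N^{-1/2}$, and by a constant at a horizon of order $\log N$. The analogous statement for no-signaling policies is false, since they can keep a constant advantage as $N\to\infty$.
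\end{abstract}

\section{Introduction.}

A stochastic team is a group of decision makers (DMs) who have one cost and different information. When two teams play against each other, it matters what the members of a team can share before play begins. Private randomization alone may leave the game without an equilibrium \cite{AB}. Common randomness makes the set of team policies convex and restores existence under regularity conditions \cite{HY,SSY}. It is not, however, the strongest resource that DMs can share without communicating. Entangled quantum states generate a strictly larger set of policies, and the no-signaling policies form a larger set still; see \cite{SY} for this hierarchy. Entanglement can lower the optimal cost of a small team \cite{DK}, and it has recently been studied in dynamic teams and in multi-agent learning \cite{BTK,Gar}.

Sanjari, Saldi and Y\"uksel \cite{SSY} asked which shared resource is needed when the teams are large and exchangeable. They used a de Finetti theorem for policies \cite{SSY2} to reduce each team to a representative DM, and concluded that private randomness suffices. That conclusion needs further hypotheses. Non-existence of equilibria in a related model was observed in \cite{GAT}, and we give a short example in Section \ref{sec:other}. The subject of this paper is the other end of the hierarchy. Does a classical representative DM still describe a large team whose members are entangled, or does each shared resource have a mean-field limit of its own? For Lipschitz interactions, we show that entanglement and common randomness have the same limit, and we find the exact order in $N$ of their difference. We also show that no-signaling policies have a different limit.

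An entangled policy is not a probability distribution over classical policies, so the method of \cite{SSY} does not apply to it. The standard quantum substitutes do not suffice either. The error in the quantum de Finetti theorem \cite{CKMR} grows with the dimension of a DM's system, which a deviating team is free to choose. Hidden variable models obtained from symmetric extensions \cite{TDS,Ram} need at least as many parties as measurement settings, whereas observation spaces are typically infinite. The no-signaling de Finetti theorem of Brand\~ao and Harrow \cite{BH} avoids both restrictions, but it requires independent settings. Here the observations may be correlated in an arbitrary way through a common random variable, and Theorem \ref{thm:other} shows that no argument based on no-signaling alone can succeed.

The closest work is that of Jeronimo, Wu and Xu \cite{JWX}. They proved optimal de Finetti bounds for the marginals of a symmetric state by comparing the top eigenvector of a test with the tensor power that overlaps it most. Gay et al.\ \cite{Gay} developed this idea into dimension-free estimates of higher order. Lemmas \ref{lem:rep} and \ref{lem:env} below build on it, and we claim no novelty for static tests that involve a bounded number of DMs. A dynamic game requires more. Its costs involve all DMs at once, and the DMs keep quantum memory over time. Moreover, the measurement made by one DM depends, through the mean field, on the earlier outcomes of all others, including those of an entangled opponent. We handle this by writing an exchangeable quantum policy exactly as a mixture of signed policies. We then prove a Gaussian bound for each component that remains usable when the feedback loop is closed.

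\subsection{Contributions.}

Throughout, the horizon $T$ is finite, the teams are not entangled with each other, and $N$ is the size of the smaller team. DMs interact through $d$ bounded empirical averages per team and stage, with $L$-Lipschitz transition densities and costs (Assumption \ref{as:lip}). In particular, DMs see the mean field only through noise.

\begin{enumerate}
\item In Theorem \ref{thm:sim}, we assign to every quantum policy a finite mixture of symmetric classical policies. The mixture depends neither on the game nor on the opponent. It reproduces the law of the whole mean-field flow within Wasserstein distance $12\,d\,T^2(1+2L)^{T-1}N^{-1/2}$.

\item In Theorem \ref{thm:ne}, we transfer approximate Nash equilibria in both directions between the entangled game and the classical mean-field game with common randomness. For finite action sets and absolutely continuous observations, this gives symmetric classical policies from which no team can gain more than $O(N^{-1/2})$ by any use of entanglement.

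\item In Theorem \ref{thm:low}, we construct problems, with $d=1$ and an absolute constant $L$, in which entanglement gains order $\min\{1,2^TN^{-1/2}\}$ over all classical policies. Thus the rate $N^{-1/2}$ and the exponential dependence on $T$ are both necessary.

\item In Theorem \ref{thm:other}, we show that common randomness cannot be weakened to private randomness in these results, and that entanglement cannot be strengthened to no-signaling. The second example has a singular information structure.
\end{enumerate}

\section{Problem formulation.}

\subsection{Dynamic games with a mean-field interaction.}

Team $i\in\{1,2\}$ has $N_i$ DMs, and $N:=\min\{N_1,N_2\}$. The stages are $t=0,\dots,T-1$, and the game is \emph{static} if $T=1$. The state, observation and action spaces $\mathbb{X}^i,\mathbb{Y}^i,\mathbb{U}^i$ are standard Borel. So is the range of an exogenous random variable $\omega_0$. All maps and kernels are measurable.

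Given $\omega_0$, the initial states $x^i_{k,0}$ are independent with laws $\lambda^i_0(\cdot|\omega_0)$. At stage $t$, DM $k$ of team $i$ observes $y^i_{k,t}=h^i_t(\omega_0,x^i_{k,t})$ and selects an action $u^i_{k,t}$. The mean field is $M_t=(M^1_t,M^2_t)$, where
\[
M^i_t=\frac1{N_i}\sum_{k=1}^{N_i}\xi^i_t(\omega_0,x^i_{k,t},u^i_{k,t})\in\R^d .
\]
Given the past, the DMs then move independently. A DM of team $i$ with state $x$ and action $u$ moves according to the probability measure
\[
p^i_t(x'|\omega_0,x,u,M_t)\,\lambda^i_{t+1}(dx'|\omega_0,x,u),
\]
where $\lambda^i_{t+1}$ is a stochastic kernel. Team $i$ minimizes $J^i_N=\E[c^i(\omega_0,M)]$, where $M=M_{0:T-1}\in\R^n$ is the \emph{flow} and $n:=2dT$.

We write $|\cdot|$ for the Euclidean norm and put $\|m\|:=\sum_t|m_t|$ for $m\in\R^n$. Lipschitz constants of functions on $\R^n$ refer to $\|\cdot\|$.

\begin{assumption}\label{as:lip}
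There is $L\geq1$ such that, for all $i$ and $t$:
\begin{itemize}
\item[(i)] $|\xi^i_t|\le1$.
\item[(ii)] The densities $p^i_t$ are defined for every mean field in $\R^{2d}$, and
\[
|p^i_t(x'|\omega_0,x,u,v)-p^i_t(x'|\omega_0,x,u,v')|\le \ell^i_t(x'|\omega_0,x,u)\,|v-v'|,
\]
where $\int\ell^i_t(x'|\omega_0,x,u)\,\lambda^i_{t+1}(dx'|\omega_0,x,u)\le L$.
\item[(iii)] $c^i$ is bounded, and $c^i(\omega_0,\cdot)$ is $L$-Lipschitz.
\end{itemize}
\end{assumption}

Condition (ii) holds, for example, for nondegenerate additive Gaussian noise and a drift that is bounded and uniformly Lipschitz in the mean field. Observation noise, private random seeds and a DM's own history can be made part of the state. Nothing is assumed about the dependence on $\omega_0$, $x$ or $u$. In particular, the laws of an observation under different values of $\omega_0$ may be mutually singular. We omit $\omega_0$ from the notation when it is fixed.

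\subsection{The finite DM game \PN\ with entangled teams.}

Hilbert spaces are complex and finite-dimensional, and inner products are linear in the second argument. A \emph{density matrix} is a positive semidefinite operator of trace one. A \emph{POVM} is a measure whose values are positive semidefinite operators and whose total mass is the identity $I$.

\begin{definition}
A \emph{DM policy} on a Hilbert space $\Hs$ is a triple $\gamma=(\mathbb{A},E,g)$. Here $\mathbb{A}$ is a finite set of measurement outcomes, the $E_t(a_{0:t}|y_{0:t})$ are positive semidefinite operators on $\Hs$ with
\begin{equation}\label{eq:causal}
\sum_{a_t\in\mathbb{A}}E_t(a_{0:t}|y_{0:t})=E_{t-1}(a_{0:t-1}|y_{0:t-1}),\qquad E_{-1}=I,
\end{equation}
and the action is $u_t=g_t(y_{0:t},a_{0:t})$. The policy is \emph{classical} if $\Hs=\C$.

A \emph{quantum policy} of team $i$ is a tuple $\q^i=(\rho^i,\gamma^i_1,\dots,\gamma^i_{N_i})$, where $\gamma^i_k$ is a DM policy on some $\Hs^i_k$ and $\rho^i$ is a density matrix on $\bigotimes_k\Hs^i_k$.
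\end{definition}

Every adaptive sequence of local measurements with finitely many outcomes satisfies \eqref{eq:causal}. A classical DM policy is a randomized policy with perfect recall that draws $a_t$ with probability $E_t/E_{t-1}$. Each unit vector $\psi\in\Hs$ turns $\gamma$ into the classical policy
\[
\gamma_\psi:=(\mathbb{A},\langle\psi,E\psi\rangle,g).
\]

Let $z=(x_t,a_t)_{t<T}$ denote the trajectory of one DM. For a DM policy of team $i$ and a deterministic $m\in\R^n$, put
\begin{equation}\label{eq:F}
F^i_m(dz):=E_{T-1}(a_{0:T-1}|y_{0:T-1})\,\lambda^i_0(dx_0)\prod_{t=0}^{T-2}p^i_t(x_{t+1}|x_t,u_t,m_t)\,\lambda^i_{t+1}(dx_{t+1}|x_t,u_t),
\end{equation}
with counting measure on the outcomes. Summing backwards in time with \eqref{eq:causal} shows that $F^i_m$ is a POVM. Let $F^i_{k,m}$ be the POVM of $\gamma^i_k$. Under $(\q^1,\q^2)$, the joint law of all trajectories given $\omega_0$ is
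\begin{equation}\label{eq:law}
\prod_{i=1}^2\tr\Big[\rho^i\bigotimes_{k=1}^{N_i}F^i_{k,m}(dz^i_k)\Big]\quad\text{with }m=M .
\end{equation}
That is, the flow generated by the trajectories is substituted into the densities $p^i_t$. The same backward summation shows that \eqref{eq:law} is a probability measure.

A policy has \emph{private randomness} if all its DM policies are classical. A policy with \emph{common randomness} is a mixture of such policies. Finite mixtures are quantum policies: take $\rho=\sum_jw_j(e_je_j^*)^{\otimes N_i}$ with orthonormal $e_j$, and let each DM read $j$.

The game in which both teams use quantum policies is denoted by \PN. A profile is an \emph{$\epsilon$-Nash equilibrium} ($\epsilon$-NE) if no team can lower its cost by more than $\epsilon$ through a joint deviation of its DMs. A deviation may change the Hilbert spaces and the shared state.

\subsection{The mean-field game \PIN.}

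Fix $\omega_0$ and classical DM policies $\gamma^1,\gamma^2$. Then $F^i_m$ is the law of one DM who is driven by $m$. Define $\Phi:\R^n\to\R^n$ by
\[
\Phi^i_t(m):=\int\xi^i_t(x_t,u_t)\,F^i_m(dz).
\]
Since $\Phi_t(m)$ depends only on $m_{0:t-1}$, the map $\Phi$ has a unique fixed point $m^\infty(\omega_0;\gamma^1,\gamma^2)$.

In the game \PIN, team $i$ chooses a finitely supported distribution $P^i$ on classical DM policies, and the costs are
\[
J^i_\infty(P^1,P^2):=\sum_{\gamma^1,\gamma^2}P^1(\gamma^1)P^2(\gamma^2)\,\E\big[c^i(\omega_0,m^\infty(\omega_0;\gamma^1,\gamma^2))\big].
\]
The \emph{implementation} $P^i_N$ of $P^i$ is the following symmetric policy in \PN. The team draws $\gamma\sim P^i$ by common randomness, and all its DMs use $\gamma$ with independent private randomization.

\subsection{Problems studied.}

\begin{itemize}
\item[i)] \emph{Can a large entangled team be simulated with common randomness?} Theorem \ref{thm:sim} shows that it can.
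\item[ii)] \emph{Does \PIN\ describe the equilibria of \PN?} This is the content of Theorem \ref{thm:ne}.
\item[iii)] \emph{How much is entanglement worth, and do other resources lead to the same limit?} Theorems \ref{thm:low} and \ref{thm:other} answer these questions.
\end{itemize}

\section{Exchangeable Games with Entangled Teams.}

\subsection{An exact representation of exchangeable quantum policies.}

Let $\Sym^N\Hs$ be the space of permutation invariant vectors in $\Hs^{\otimes N}$. Call a quantum policy \emph{exchangeable} if all DMs use the same DM policy on the same space $\Hs$ and the density matrix is supported on $\Sym^{N_i}\Hs$. The first lemma is a standard symmetrization; compare \cite{KKMTV}. Lemmas \ref{lem:sym}--\ref{lem:env} are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:sym}
For every quantum policy of a team, there is an exchangeable quantum policy that induces the same law of $M$ given $\omega_0$, in every game and against every opponent.
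\end{lemma}

\begin{definition}
A unit vector $\psi\in\Hs$ and a vector $\Psi\in\Sym^N\Hs$ form a \emph{peak pair} if
\begin{equation}\label{eq:peak}
\langle\psi^{\otimes N},\Psi\rangle=1\qquad\text{and}\qquad|\langle\chi^{\otimes N},\Psi\rangle|\le|\chi|^N\quad\text{for all }\chi\in\Hs .
\end{equation}
\end{definition}

The next lemma is a dual form of the argmax principle of \cite{JWX}. It is an identity, and it concerns all $N$ DMs rather than a marginal. Its weights are positive, but its individual terms are signed functionals.

\begin{lemma}\label{lem:rep}
Let $\rho$ be a density matrix supported on $\Sym^N\Hs$. There are finitely many peak pairs $(\psi_j,\Psi_j)$ and probability weights $w_j$ such that
\[
\tr(\rho W)=\sum_jw_j\re\langle\psi_j^{\otimes N},W\Psi_j\rangle\qquad\text{for every Hermitian $W$ on }\Hs^{\otimes N}.
\]
\end{lemma}

After smoothing, each term is concentrated around the behavior of independent classical DMs. Let $\varphi_\sigma$ be the centered Gaussian density with covariance $\sigma^2I$, in the dimension of its argument.

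\begin{lemma}\label{lem:env}
Let $(\psi,\Psi)$ be a peak pair and $F$ a POVM acting on $\Hs$. Let $\zeta$ be an $\R^r$-valued function of the outcome with $|\zeta|\le R$, and put $b:=\int\zeta(z)\langle\psi,F(dz)\psi\rangle$. For $v\in\R^r$ and $\sigma>0$, let
\[
\Gamma:=\int\varphi_\sigma\Big(v-\frac1N\sum_{k=1}^N\zeta(z_k)\Big)F(dz_1)\otimes\dots\otimes F(dz_N).
\]
Then
\[
|\langle\psi^{\otimes N},\Gamma\Psi\rangle|\le(2\pi\sigma^2)^{-r/2}\exp\Big(-\frac{|v-b|^2}{2(\sigma^2+2R^2/N)}\Big).
\]
\end{lemma}

Given a quantum policy $\q$, make it exchangeable by Lemma \ref{lem:sym} if necessary, and let $\gamma$ be the common DM policy. Apply Lemma \ref{lem:rep} to the state. We call
\[
\bar\q:=\sum_jw_j\delta_{\gamma_{\psi_j}}
\]
a \emph{shadow} of $\q$. It is a policy for \PIN, and it is constructed from $\q$ alone. Since $(e_j,e_j^{\otimes N})$ is a peak pair, $P^i$ is a shadow of its implementation $P^i_N$.

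\subsection{Simulation of entanglement by common randomness.}

To use Lemma \ref{lem:env} we must add noise to the mean field inside the feedback loop. For $\eta\in\R^n$, the \emph{$\eta$-system} is defined by \eqref{eq:law} with $m=M+\eta$. Its expectation is denoted by $\E^\eta$. Put
\[
\Lambda:=(1+2L)^{T-1},\qquad \delta_N:=\frac{12\,d\,T^2\Lambda}{\sqrt N}.
\]

\begin{lemma}\label{lem:stab}
Let Assumption \ref{as:lip}(i)--(ii) hold and fix $\omega_0$. For all quantum policies, all $\eta\in\R^n$ and every $1$-Lipschitz $f$,
\[
|\E f(M)-\E^\eta f(M+\eta)|\le2\Lambda\|\eta\| .
\]
\end{lemma}

For classical policies one would prove this by running both systems on the same random seeds. Entangled policies have no such seeds. The proof in Appendix \ref{app:stab} instead finds a large random subpopulation whose law is the same in both systems.

We can now state the main result. It is proved in Appendix \ref{app:sim}.

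\begin{theorem}\label{thm:sim}
Let Assumption \ref{as:lip}(i)--(ii) hold. Let $\q^1,\q^2$ be quantum policies with shadows $\bar\q^1,\bar\q^2$. Then, for every $\omega_0$ and every $1$-Lipschitz $f:\R^n\to\R$,
\begin{equation}\label{eq:main}
\Big|\E^{\q^1,\q^2}[f(M)\,|\,\omega_0]-\sum_{\gamma^1,\gamma^2}\bar\q^1(\gamma^1)\,\bar\q^2(\gamma^2)\,f\big(m^\infty(\omega_0;\gamma^1,\gamma^2)\big)\Big|\le\delta_N .
\end{equation}
If Assumption \ref{as:lip}(iii) holds as well, then
\begin{equation}\label{eq:cost}
|J^i_N(\q^1,\q^2)-J^i_\infty(\bar\q^1,\bar\q^2)|\le L\delta_N,\qquad i=1,2 .
\end{equation}
\end{theorem}

Applying \eqref{eq:cost} twice shows that a team may replace its quantum policy by the implementation of a shadow. This changes both costs by at most $2L\delta_N$, whatever the other team does. The common randomness is drawn without knowledge of $\omega_0$, yet \eqref{eq:main} holds at every value of $\omega_0$.

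Since shadows do not depend on the functions $\xi^i_t$, the theorem also covers the static model of \cite{SSY} with bounded costs, without a rate. There the action spaces are compact, and for each $\omega_0$ the cost is continuous in the two empirical measures of actions. By the Stone--Weierstrass theorem, such a function is a uniform limit of polynomials in finitely many averages. Hence \eqref{eq:main} and dominated convergence show that the difference in \eqref{eq:cost} tends to zero along every sequence of quantum profiles with $N\to\infty$.

\subsection{Nash equilibria of \PN\ and \PIN.}

The next theorem is proved in Appendix \ref{app:ne}.

\begin{theorem}\label{thm:ne}
Let Assumption \ref{as:lip} hold.
\begin{itemize}
\item[(i)] If $(P^1,P^2)$ is an $\epsilon$-NE of \PIN, then $(P^1_N,P^2_N)$ is an $(\epsilon+2L\delta_N)$-NE of \PN.
\item[(ii)] If $(\q^1,\q^2)$ is an $\epsilon$-NE of \PN, then $(\bar\q^1,\bar\q^2)$ is an $(\epsilon+2L\delta_N)$-NE of \PIN.
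\item[(iii)] Suppose also that each $\mathbb{U}^i$ is finite. Suppose that there are probability measures $Q^i$ on $\mathbb{Y}^i$ such that the image of $\lambda^i_t$ under $h^i_t(\omega_0,\cdot)$ is absolutely continuous with respect to $Q^i$, for all $t$ and all values of the conditioning variables. Then \PIN\ has an $\epsilon$-NE for every $\epsilon>0$. Hence \PN\ has a symmetric $3L\delta_N$-NE that uses no entanglement.
\end{itemize}
In (i) and (ii), the costs of the two profiles differ by at most $L\delta_N$.
\end{theorem}

Thus, as $N\to\infty$ and $\epsilon\to0$, the $\epsilon$-equilibria of the two games have the same set of limiting costs. The team sizes need not grow at comparable rates. Absolute continuity is used only for existence in (iii), whose proof follows the compactness approach of \cite{SSY}.

\section{The Value of Entanglement and of Other Shared Resources.}

In this section, a \emph{one-team problem} is a game with $N_1=N_2=N$ and $\xi^2_t=0$, so that team 2 has no effect. For such a problem we drop the team index.

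\subsection{A matching advantage of entanglement.}

Sampling noise alone shows that \eqref{eq:main} cannot hold at a faster rate. It is less clear that entanglement has a real advantage of this order over classical policies, because those may be asymmetric. The following theorem, proved in Appendix \ref{app:low}, shows that it does.

\begin{theorem}\label{thm:low}
There are absolute constants $c_0>0$, $L_0$ and $N_0$ with the following property. For all $T\ge1$ and $N\ge N_0$, there is a one-team problem with two actions that satisfies Assumption \ref{as:lip} with $d=1$ and $L=L_0$, and in which some quantum policy beats every policy with common randomness by at least
\[
c_0\min\{1,\,2^TN^{-1/2}\}.
\]
For fixed $T$, the same problem works for all large $N$.
\end{theorem}

In the example, each DM sees a random unit vector and chooses its sign, and the team wants the signed vectors to cancel. Pairs of DMs in the singlet state cancel them better than classical DMs can. The underlying reduction of variance is familiar from entanglement detection by collective spin measurements \cite{To}. The later stages amplify the remaining imbalance.

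Together with Theorem \ref{thm:sim}, this determines the worst case for fixed $d$ and $L\ge L_0$. At a fixed horizon, entanglement is worth $\Theta(N^{-1/2})$. The shortest horizon at which it can be worth $c_0$ is $\Theta(\log N)$.

\subsection{Private randomness and no-signaling policies.}\label{sec:other}

In a static problem, a \emph{no-signaling policy} is a stochastic kernel from $\mathbb{Y}^N$ to $\mathbb{U}^N$ under which the law of the actions of any set of DMs depends only on the observations of that set. Quantum policies are no-signaling. The next theorem is proved in Appendix \ref{app:other}.

\begin{theorem}\label{thm:other}
There are static examples with two actions, satisfying Assumption \ref{as:lip} with $d=1$ and $L=2$, for which the following hold for every $N$.
\begin{itemize}
\item[(i)] In the first example, no profile with private randomness is an $\epsilon$-NE for $\epsilon<\frac12-(2N)^{-1/2}$, even if only deviations with private randomness are allowed.
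\item[(ii)] The second example is a one-team problem. Some no-signaling policy has cost $1/(2N)$, whereas every quantum policy has cost at least $\frac1{10}-24N^{-1/2}$.
\end{itemize}
\end{theorem}

Part (i) is elementary and is in the spirit of \cite{GAT}. Its example satisfies the hypotheses of \cite[Theorem 3]{SSY} and has no independently randomized symmetric equilibrium in the limit. The fixed point argument in \cite{SSY} holds a team's own mean field fixed while that team deviates, whereas a joint deviation changes it. This is why \PIN\ includes common randomness.

Part (ii) shows that Theorem \ref{thm:sim} does not follow from the absence of communication. It uses the known obstruction to measurable two-colorings of a Bernoulli shift of a free group; see \cite{LN}.

\section{Conclusion.}

For finite-horizon games with a Lipschitz mean-field interaction, a large entangled team behaves like a classical team with common randomness. The error is of order $N^{-1/2}$, uniformly in the observation spaces and the Hilbert spaces, and this order is attained. Private randomness and no-signaling policies can lead to different limits. The results do not cover DMs who observe the mean field exactly, teams that are entangled with each other, or the commuting operator model of quantum correlations.

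\section{Appendix.}

\subsection{Proofs of Lemmas \ref{lem:sym}--\ref{lem:env}.}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:sym}]
Write $N$ for the size of the team. We may assume that the state is given by a unit vector $\chi\in\bigotimes_k\Hs_k$: purify it, and give the extra register to DM 1, who ignores it.

Put $\Hs:=\bigoplus_k\Hs_k$, and let $\mathbb{A}$ be the disjoint union of the outcome sets $\mathbb{A}_k$. If all entries of $a_{0:t}$ lie in one $\mathbb{A}_k$, let $E_t$ act as $E_{k,t}$ on $\Hs_k$ and as zero on the other summands, and let $g_t=g_{k,t}$. Otherwise let $E_t=0$ and choose $g_t$ constant. Then \eqref{eq:causal} holds.

Regard $\chi$ as a vector in $\Hs^{\otimes N}$, and let $S_\tau$ permute the tensor factors according to $\tau$. The $N!$ vectors $S_\tau\chi$ lie in mutually orthogonal subspaces of the form $\Hs_{k_1}\otimes\dots\otimes\Hs_{k_N}$. Every tensor product of the operators $E_t$ preserves these subspaces. Hence the symmetric unit vector $(N!)^{-1/2}\sum_\tau S_\tau\chi$ produces no cross terms in \eqref{eq:law}. It yields the uniform mixture of the relabelings of the original policy, and relabeling does not change the law of $M$.
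\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Both sides depend only on the compression of $W$ to $\mathcal{S}:=\Sym^N\Hs$, so we work on $\mathcal{S}$. Tensor powers span $\mathcal{S}$. Hence $\max_{|\chi|=1}|\langle\chi^{\otimes N},\Psi\rangle|$ is a norm on $\mathcal{S}$, and the set of peak pairs is compact. Therefore the functionals $W\mapsto\re\langle\psi^{\otimes N},W\Psi\rangle$ have a compact convex hull in the real dual of the Hermitian operators on $\mathcal{S}$.

Suppose that $W\mapsto\tr(\rho W)$ is not in this hull. By separation, there is a Hermitian $W$ on $\mathcal{S}$ with
\[
\tr(\rho W)>\re\langle\psi^{\otimes N},W\Psi\rangle\qquad\text{for every peak pair.}
\]
Let $\Psi$ be an eigenvector for the largest eigenvalue of $W$. Let $\psi$ maximize $|\langle\psi^{\otimes N},\Psi\rangle|$ over unit vectors. The maximum is positive, so we can rescale $\Psi$ to have $\langle\psi^{\otimes N},\Psi\rangle=1$. Then $(\psi,\Psi)$ is a peak pair, and $\langle\psi^{\otimes N},W\Psi\rangle$ equals the largest eigenvalue. That eigenvalue is at least $\tr(\rho W)$, which is a contradiction.
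\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:env}]
For $\theta=\alpha+\mathrm{i}\beta$ with $\alpha,\beta\in\R^r$, put $B(\theta):=\int e^{\theta\cdot\zeta(z)/N}F(dz)$, where the dot is bilinear. For a unit vector $\chi$, the Cauchy--Schwarz inequality for the positive measure $F$ gives
\[
|\langle\psi,B(\theta)\chi\rangle|^2\le\int e^{2\alpha\cdot\zeta(z)/N}\langle\psi,F(dz)\psi\rangle\int\langle\chi,F(dz)\chi\rangle .
\]
The last integral equals one. The variable $2\alpha\cdot\zeta/N$ ranges in an interval of length $4R|\alpha|/N$. So Hoeffding's lemma yields
\[
|B(\theta)^*\psi|^2\le\exp\big(2\alpha\cdot b/N+2R^2|\alpha|^2/N^2\big).
\]
By \eqref{eq:peak},
\begin{equation}\label{eq:mgf}
|\langle\psi^{\otimes N},B(\theta)^{\otimes N}\Psi\rangle|=|\langle(B(\theta)^*\psi)^{\otimes N},\Psi\rangle|\le\exp\big(\alpha\cdot b+R^2|\alpha|^2/N\big).
\end{equation}

For every fixed $\alpha$ we have $\varphi_\sigma(x)=(2\pi)^{-r}\int e^{-\theta\cdot x+\sigma^2\theta\cdot\theta/2}\,d\beta$. By Fubini's theorem,
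\[
\Gamma=(2\pi)^{-r}\int e^{-\theta\cdot v+\sigma^2\theta\cdot\theta/2}\,B(\theta)^{\otimes N}\,d\beta .
\]
Insert \eqref{eq:mgf} and integrate the factor $e^{-\sigma^2|\beta|^2/2}$. With $s^2:=\sigma^2+2R^2/N$, this gives
\[
|\langle\psi^{\otimes N},\Gamma\Psi\rangle|\le(2\pi\sigma^2)^{-r/2}\exp\big(-\alpha\cdot(v-b)+s^2|\alpha|^2/2\big).
\]
Take $\alpha=(v-b)/s^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stab}.}\label{app:stab}

Fix $\eta$. We mark the DMs by the same rule in the original system and in the $\eta$-system. Every DM is \emph{retained} at stage 0 and may later be \emph{discarded} for good. The marks do not affect the play, so discarded DMs continue to act and to contribute to $M$.

Let $D_t$ be the sum, over the two teams, of the fraction of DMs who are discarded at stage $t$. Define $V_t$ like $M_t$, with the same normalization but without the terms of the discarded DMs. Then $|M_t-V_t|\le D_t$. For a retained DM of team $i$ with state $x$ and action $u$, put
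\[
p^-(x'):=\Big(p^i_t(x'|x,u,V_t)-\ell^i_t(x'|x,u)\,(D_t+|\eta_t|)\Big)_+ .
\]
Let $p$ be the actual transition density of this DM. It is evaluated at $M_t$ in one system and at $M_t+\eta_t$ in the other. In both cases Assumption \ref{as:lip}(ii) gives
\begin{equation}\label{eq:minus}
p^-\le p,\qquad \int p^-\,d\lambda^i_{t+1}\ge1-L(D_t+|\eta_t|).
\end{equation}
Split the transition as $p=p^-+(p-p^-)$. The DM is retained at stage $t+1$ on the first part and discarded on the second.

The \emph{record} consists of the last stage $\tau^i_k$ at which each DM is retained, together with its trajectory up to that stage. The quantities $D_t$, $V_t$ and $p^-$ are functions of the record. We claim that the record has the same law in both systems.

To see this, fix the record and sum the other variables out of \eqref{eq:law} for $t=T-1,\dots,1$. Suppose that this has been done for all stages after $t$. Then the remaining factors for transitions from stage $t$ onwards depend only on the record. Consider the DMs with $\tau^i_k<t$. Their outcomes $a^i_{k,t}$ now occur only in the operators $E^i_{k,t}$, which sum to $E^i_{k,t-1}$ by \eqref{eq:causal}. After this summation, their states $x^i_{k,t}$ occur only in their own incoming transition factors. Such a factor integrates to $1$ if $\tau^i_k<t-1$, and to $1-\int p^-d\lambda^i_t$ if $\tau^i_k=t-1$. Both values depend only on the record, which completes the step.

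At the end we are left with $\prod_i\tr[\rho^i\bigotimes_kE^i_{k,\tau^i_k}]$, multiplied by the initial laws, the factors $p^-\lambda$ and the factors $1-\int p^-d\lambda$. This expression is the same in both systems, which proves the claim.

By \eqref{eq:minus}, $\E D_{t+1}\le(1+2L)\E D_t+2L|\eta_t|$, and $D_0=0$. Summing the resulting geometric series gives $\sum_t\E D_t\le(\Lambda-1)\|\eta\|$. Since $\E f(V)=\E^\eta f(V)$, we conclude that
\[
|\E f(M)-\E^\eta f(M+\eta)|\le2\sum_t\E D_t+\|\eta\|\le2\Lambda\|\eta\| .
\]
\qed

\subsection{Proof of Theorem \ref{thm:sim}.}\label{app:sim}

Fix $\omega_0$. By Lemma \ref{lem:sym} we may assume that both policies are exchangeable, with DM policies $\gamma^i$. Let $w^i_j$ and $(\psi^i_j,\Psi^i_j)$ be the weights and peak pairs that define the shadows. Put
\[
\sigma^2:=\frac{2nT}{N},\qquad s^2:=\sigma^2+\frac{2T}{N}=\sigma^2\Big(1+\frac1n\Big).
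\]

\medskip\noindent{\it Step 1: smoothing.}
Draw $\eta$ with density $\varphi_\sigma$ on $\R^n$, run the $\eta$-system, and put $\widehat M:=M+\eta$. Since $\E\|\eta\|\le T\sqrt{2d}\,\sigma$, Lemma \ref{lem:stab} gives
\begin{equation}\label{eq:step1}
|\E^{\q^1,\q^2}f(M)-\E f(\widehat M)|\le2\Lambda T\sqrt{2d}\,\sigma .
\end{equation}
Let $\zeta^i(z):=(\xi^i_t(x_t,u_t))_{t<T}\in\R^{dT}$, so that $|\zeta^i|\le\sqrt T$. Write $m^i:=(m^i_t)_{t<T}$ and define
\[
\Gamma^i(m):=\int\varphi_\sigma\Big(m^i-\frac1{N_i}\sum_k\zeta^i(z_k)\Big)F^i_m(dz_1)\otimes\dots\otimes F^i_m(dz_{N_i}).
\]
For fixed trajectories, change variables from $\eta$ to $m=M+\eta$. The kernels $\lambda^i_t$ in \eqref{eq:F} do not involve $m$. So by Tonelli's theorem, $\widehat M$ has the density
\begin{equation}\label{eq:dens}
m\mapsto\tr[\rho^1\Gamma^1(m)]\,\tr[\rho^2\Gamma^2(m)].
\end{equation}

\medskip\noindent{\it Step 2: decomposition.}
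Put $K^i_j(m):=\re\langle(\psi^i_j)^{\otimes N_i},\Gamma^i(m)\Psi^i_j\rangle$. By Lemma \ref{lem:rep}, the density \eqref{eq:dens} equals $\sum_{j,l}w^1_jw^2_lK^1_jK^2_l$. We claim that each term has total mass one:
\begin{equation}\label{eq:mass}
\int K^1_j(m)K^2_l(m)\,dm=1 .
\end{equation}
Indeed, the derivation of \eqref{eq:dens} did not use the symmetry of the states. So \eqref{eq:dens} integrates to one for all density matrices $\rho^1,\rho^2$. Next, $K^i_j(m)=\tr[R^i_j\Gamma^i(m)]$, where $R^i_j$ is the Hermitian part of $\Psi^i_j((\psi^i_j)^{\otimes N_i})^*$. This operator has trace one, so it is a real affine combination of density matrices. Now \eqref{eq:mass} follows by bilinearity.

\medskip\noindent{\it Step 3: closing the loop.}
Fix $j$ and $l$. Let $\Phi$ and $m^\infty$ belong to the classical policies $(\gamma^1)_{\psi^1_j}$ and $(\gamma^2)_{\psi^2_l}$. For each fixed $m$, apply Lemma \ref{lem:env} to team $i$ with $F=F^i_m$, $v=m^i$ and $R=\sqrt T$. The vector $b$ in that lemma is then $\Phi^i(m)$. Since $N_i\ge N$, the product of the two bounds gives
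\begin{equation}\label{eq:env}
|K^1_j(m)K^2_l(m)|\le(s/\sigma)^n\,\varphi_s(m-\Phi(m))\le\sqrt e\;\varphi_s(m-\Phi(m)).
\end{equation}

We use two properties of the map $m\mapsto m-\Phi(m)$. First, it is a bijection of $\R^n$ that preserves Lebesgue measure, because $\Phi_t(m)$ depends only on $m_{0:t-1}$. Second,
\begin{equation}\label{eq:gron}
\|m-m^\infty\|\le\Lambda\|m-\Phi(m)\| .
\end{equation}
To prove \eqref{eq:gron}, note that replacing $m_{t'}$ by $m^\infty_{t'}$ in one transition changes the law of a classical DM by a signed measure of total variation at most $L|m_{t'}-m^\infty_{t'}|$. As $|\xi^i_t|\le1$ and there are two teams,
\[
|m_t-m^\infty_t|\le|m_t-\Phi_t(m)|+2L\sum_{t'<t}|m_{t'}-m^\infty_{t'}| .
\]
Induction on the partial sums gives \eqref{eq:gron}.

Combining \eqref{eq:mass}, \eqref{eq:env} and \eqref{eq:gron}, we obtain
\begin{align*}
\Big|\int fK^1_jK^2_l\,dm-f(m^\infty)\Big|&\le\int\|m-m^\infty\|\,|K^1_jK^2_l|\,dm\\
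&\le\sqrt e\,\Lambda\int\|v\|\varphi_s(v)\,dv\le\sqrt e\,\Lambda T\sqrt{2d}\,s .
\end{align*}
Average this with the weights $w^1_jw^2_l$ and add \eqref{eq:step1}. We have $s\le\sqrt{3/2}\,\sigma$ and $T\sqrt{2d}\,\sigma=2\sqrt2\,dT^2/\sqrt N$. Since $2\sqrt2\,(2+\sqrt{3e/2})<12$, the total error is at most $\delta_N$. This proves \eqref{eq:main}.

For \eqref{eq:cost}, take $f=c^i(\omega_0,\cdot)/L$ and integrate over $\omega_0$. The shadows do not depend on $\omega_0$, so the second term becomes $J^i_\infty(\bar\q^1,\bar\q^2)/L$. \qed

\subsection{Proof of Theorem \ref{thm:ne}.}\label{app:ne}

By symmetry it suffices to consider deviations of team 1. Recall that $P^i$ is a shadow of $P^i_N$. In case (i), for every quantum policy $\q$, \eqref{eq:cost} gives
\[
J^1_N(\q,P^2_N)\ge J^1_\infty(\bar\q,P^2)-L\delta_N\ge J^1_\infty(P^1,P^2)-\epsilon-L\delta_N\ge J^1_N(P^1_N,P^2_N)-\epsilon-2L\delta_N .
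\]
In case (ii), for every policy $P$ in \PIN,
\[
J^1_\infty(P,\bar\q^2)\ge J^1_N(P_N,\q^2)-L\delta_N\ge J^1_N(\q^1,\q^2)-\epsilon-L\delta_N\ge J^1_\infty(\bar\q^1,\bar\q^2)-\epsilon-2L\delta_N .
\]
The statement about the costs is \eqref{eq:cost}.

For (iii), note that a classical DM policy enters $\Phi$ only through its \emph{plan} $r_t(u_{0:t}|y_{0:t})$. This is the sum of $E_t(a_{0:t}|y_{0:t})$ over the outcome strings that produce $u_{0:t}$. Plans are nonnegative and satisfy \eqref{eq:causal} with $\mathbb{A}=\mathbb{U}^i$. Conversely, functions that satisfy these constraints almost everywhere agree almost everywhere with a plan. To see this, take products of the kernels $r_t/\sum_{u_t}r_t$, defined as uniform where the denominator vanishes. Hence the plans form a compact metrizable set in the weak$^*$ topology of the spaces $L^\infty((Q^i)^{\otimes(t+1)})$.

Fix $\omega_0$, $m$ and a sequence of actions. By the hypothesis and induction on $t$, the law of $y_{0:t}$ is absolutely continuous with respect to $(Q^i)^{\otimes(t+1)}$. So $\Phi^i_t(m)$ is a finite sum of integrals of $r_t$ against integrable functions, and it is continuous in the plan. It is also Lipschitz in $m$, uniformly over plans, as shown in Step 3 above. By induction on $t$, the flow $m^\infty$ is jointly continuous in the two plans. By dominated convergence, so are the expected costs.

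Nash's theorem on sufficiently fine finite nets of the two compact sets now gives a finitely supported $\epsilon$-NE. The last assertion follows from (i) with $\epsilon=L\delta_N$. \qed

\subsection{Proof of Theorem \ref{thm:low}.}\label{app:low}

We use the mean central limit theorem \cite{Go}. It states that if $X_k$ are independent and centered with total variance $v>0$, then the Wasserstein distance between $\sum_kX_k$ and the centered normal law of variance $v$ is at most $\sum_k\E|X_k|^3/v$. If $|X_k|\le2$, this is at most $2$.

Let $Z$ be standard normal, and put
\[
\Delta:=\sqrt{\frac2\pi}\cdot\frac{5-\sqrt{24}}{\sqrt{108}}>0 .
\]
Fix $R\ge1$ with $\E(|Z|-R)_+\le\Delta/4$, and $\kappa\ge2$ with $2/(\kappa-1)\le\Delta/4$. For $N\ge R^2$, let $\tau$ be the largest integer in $[0,T-1]$ for which $r:=\kappa^\tau/\sqrt N\le1/R$. Then
\begin{equation}\label{eq:r}
r\ge\min\big\{\kappa^{T-1}N^{-1/2},\,1/(\kappa R)\big\},
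\end{equation}
and $\tau=T-1$ for fixed $T$ and large $N$.

\medskip\noindent{\it The problem.}
Let $\omega_0$ and the initial states be independent and uniform on the unit sphere of $\R^3$. DM $k$ observes its initial state $y_k$ and chooses $u_k\in\{-1,1\}$. Let $\xi_0=u_k\,(\omega_0\cdot y_k)$. At later stages, states lie in $\{-1,1\}$, $\xi_t$ is the state, and actions have no effect. Each state at stage $t+1$ has conditional mean $\clip(\kappa M_t)$, where $\clip$ is the projection onto $[-1,1]$. The cost is $\min\{1,|M_\tau|\}=|M_\tau|$. Assumption \ref{as:lip} holds with $L_0=\kappa$.

Put $S:=\sqrt N M_0$. The map $m\mapsto\clip(\kappa m)$ is $\kappa$-Lipschitz, and its $\tau$-th iterate on $[-1,1]$ is $\clip(\kappa^\tau m)$. Each stage adds a centered error of variance at most $1/N$. Hence $\E|M_\tau-\clip(\kappa^\tau M_0)|\le r/(\kappa-1)$. It follows that, under every policy,
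\begin{equation}\label{eq:amp}
\big|J_N/r-\E\min\{1/r,|S|\}\big|\le\frac1{\kappa-1}.
\end{equation}

\medskip\noindent{\it Classical policies.}
It suffices to treat policies with private randomness, since the cost of a mixture is an average. Put $b_k:=\E[u_ky_k]\in\R^3$. For a unit vector $e$, the variable $e\cdot y_k$ is uniform on $[-1,1]$. Therefore $|b_k|\le\frac12$.

Given $\omega_0$, the summands of $S$ are independent, and $S$ has variance $\frac13-\beta$, where $\beta:=\frac1N\sum_k(\omega_0\cdot b_k)^2$. We have $0\le\beta\le\frac14$ and $\E\beta\le\frac1{12}$. By concavity, $\sqrt{1/3-\beta}\ge(1-2\beta)/\sqrt3$ on $[0,\frac14]$. Hence
\[
\E\sqrt{1/3-\beta}\ge\frac5{\sqrt{108}} .
\]
Shifting a centered normal variable increases its absolute value stochastically. So the mean central limit theorem, applied given $\omega_0$, yields
\begin{equation}\label{eq:cl}
\E\min\{1/r,|S|\}\ge\E\min\big\{R,\sqrt{1/3-\beta}\,|Z|\big\}-\frac2{\sqrt N}\ge\sqrt{\frac2\pi}\,\frac5{\sqrt{108}}-\frac\Delta4-\frac2{\sqrt N}.
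\end{equation}

\medskip\noindent{\it A quantum policy.}
Group the DMs in pairs and give each pair a two-qubit singlet state. Each DM measures its spin along $y_k$ and plays the outcome. If $N$ is odd, the remaining DM plays $1$. Given the observations, the actions in a pair $(k,l)$ have mean zero, and their product has mean $-y_k\cdot y_l$.

Since $\E[y_ky_k^{\top}]=I/3$, the two summands of a pair are centered given $\omega_0$, with variances $\frac13$ and covariance $-\frac19$. Different pairs are independent given $\omega_0$. The variance per DM is thus $\frac29=\frac{24}{108}$, and the mean central limit theorem gives
\begin{equation}\label{eq:qu}
\E|S|\le\sqrt{\frac2\pi}\,\frac{\sqrt{24}}{\sqrt{108}}+\frac3{\sqrt N}.
\end{equation}

Choose $N_0\ge R^2$ with $5/\sqrt{N_0}\le\Delta/4$. By \eqref{eq:amp}--\eqref{eq:qu}, the quantum policy gains at least $r\Delta/4$. The theorem follows from \eqref{eq:r}. \qed

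\subsection{Proof of Theorem \ref{thm:other}.}\label{app:other}

In both examples the actions are $\pm1$, and the mean field of an active team is its average action.

\medskip\noindent{\it Part (i).}
Let the observations be constant, and put $c^1=\min\{2,|M^1_0-M^2_0|\}$ and $c^2=2-c^1$. Under private randomness, the two averages are independent and have variances at most $1/N$. Team 1 can match the mean of $M^2_0$ and obtain a cost of at most $\sqrt{2/N}$. By playing all $1$ or all $-1$, team 2 can raise the cost of team 1 to $1+|\E M^1_0|\ge1$. So at an $\epsilon$-NE we have $1-\epsilon\le J^1_N\le\sqrt{2/N}+\epsilon$, which gives the claim.

\medskip\noindent{\it Part (ii).}
Let $G$ be the free group on five generators. It acts by shifts on $[0,1]^G$ and preserves the product of Lebesgue measures. Let $\mathbb{Y}$ be the set of points whose coordinates are all distinct. This Borel set is invariant and has full measure, and $G$ acts freely on it.

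Let $\omega_0=(\vartheta,y,\mathsf{s})$ have independent components. Here $\vartheta$ is a fair bit, $y$ has the product law, and $\mathsf{s}$ is uniform on the generators and their inverses. If $\vartheta=0$, all DMs observe $y$, and the cost is $1-M_0^2$. If $\vartheta=1$, each DM independently observes $y$ or $\mathsf{s}y$ with equal probabilities, and the cost is $M_0^2$. Outside $[-1,1]$ we truncate the square at $1$.

Define a policy as follows. Given $(y_1,\dots,y_N)$, draw the actions uniformly from the sign vectors that satisfy
\[
u_l=(-1)^{|g|}u_k\quad\text{whenever }y_l=gy_k,
\]
where $|g|$ is the word length. The action of $G$ is free and $g\mapsto(-1)^{|g|}$ is a homomorphism. So these constraints leave exactly one free sign for each orbit that occurs. The kernel is measurable because $G$ is countable. Its marginal on any set of DMs is given by the same rule, so it is no-signaling. If $\vartheta=0$, all actions agree. If $\vartheta=1$, they are independent fair signs. The cost is therefore $1/(2N)$.

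Now take a classical DM policy with mean action $f:\mathbb{Y}\to[-1,1]$, and put $Af(y):=\E_{\mathsf{s}}f(\mathsf{s}y)$. Its cost in \PIN\ is
\begin{equation}\label{eq:ns}
\tfrac12\big(1-\|f\|_2^2\big)+\tfrac14\big(\|f\|_2^2+\langle f,Af\rangle\big).
\end{equation}
Fix an orthonormal basis of $L^2[0,1]$ that contains the constant $1$. Products of its elements over finitely many coordinates form an orthonormal basis of $L^2(\mathbb{Y})$. The group permutes the nonconstant products freely. Indeed, an element that fixes such a product preserves a nonempty finite subset of $G$, so it has finite order and is the identity.

Thus, on the orthogonal complement of the constants, $A$ is a direct sum of copies of the simple random walk operator of $G$. By Kesten's theorem \cite{Ke}, this operator has norm $\sqrt{2k-1}/k$ on a free group with $k$ generators. For $k=5$ the norm is $3/5$. Hence $\langle f,Af\rangle\ge-\frac35\|f\|_2^2$, and \eqref{eq:ns} is at least $\frac12-\frac25\|f\|_2^2\ge\frac1{10}$.

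By \eqref{eq:cost} with $T=d=1$ and $L=2$, every quantum policy has cost at least $\frac1{10}-24N^{-1/2}$. \qed

\end{document}
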